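# A Short Privacy Proof for Triangle Counting over Signed Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Li and Jin release the numbers of balanced and unbalanced triangles of a signed graph with Laplace noise scaled to a smooth upper bound on local sensitivity. Their privacy proof relies on the noise calibration theorem of Nissim, Raskhodnikova and Smith. We give a short proof that uses no external privacy theorem. Its main step is a pointwise inequality among three Laplace densities. For the bound computed by their algorithm, we obtain $(\epsilon,\delta)$-differential privacy with the original constants whenever $\epsilon\le(8+4\ln(2/\delta))\ln4$, and in particular for all $\epsilon\le14$ and $0<\delta<1$. The original statement has no upper limit on $\epsilon$ and is false for very large $\epsilon$. We determine exactly when it holds, and we show that raising the bound to at least $1$ makes it hold for every $\epsilon$. The same argument treats their two-phase local protocol, for second-phase budgets up to $7$ and, with the same repair, for all budgets.**

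## I. Introduction

The numbers of balanced and unbalanced triangles are basic statistics of a signed network, and publishing them can expose individual relationships. A single edge may lie in $n-2$ triangles, so noise scaled to the worst case is large. Li, Li and Jin [1] therefore scale the noise to a quantity that depends on the input graph. Their main result [1, Theorem 4] asserts that this release is $(\epsilon,\delta)$-differentially private.

The existing proof has three layers. (i) A case analysis gives the local sensitivity. (ii) A general criterion from [2] turns it into a smooth upper bound. (iii) The calibration theorem of [2] turns that bound into privacy. Most of the work is in the last layer, which is cited rather than proved. It requires the notion of an admissible distribution, separate estimates for shifting and rescaling the noise, a tail bound for its norm, and an argument joining these estimates.

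We replace that layer by one observation. At every point, the output density is at most $e^\epsilon$ times the density for the neighboring graph, plus $\delta$ times a Laplace density that is four times wider. Integrating gives privacy. Our contributions are as follows:

- **A short proof.** Section III proves the guarantee from first principles for the bound computed by [1, Algorithm 4], whenever $\beta:=\epsilon/(8+4\ln(2/\delta))\le\ln4$. For larger $\beta$, it covers all but one type of neighboring pair. It also covers every smooth upper bound, including smooth sensitivity, when $\beta\le\ln2$.
- **The exact range.** The theorem as printed allows every $\epsilon>0$, and in that generality it is false. We compute the remaining type of pair exactly, so the guarantee for this mechanism is proved in every case in which it is true. Replacing the bound by its maximum with $1$ removes the exception. The budgets used in the experiments of [1] are far below the exceptional range.
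- **The local model.** The same inequality proves [1, Theorem 6] when the second phase has $\beta\le\ln2$. Here too we give the exact condition for larger $\beta$ and a repair for all budgets.

**Roadmap.** Section II fixes the notation. Sections III and IV contain the centralized and local proofs. Section V treats the exceptional cases and compares the proofs. Section VI discusses earlier work, and Section VII concludes.

## II. Preliminaries

### A. Problem Statement

A signed graph $G$ on $n\ge3$ public nodes is a symmetric matrix $(a_{ij})$ with entries in $\{0,+1,-1\}$ and zero diagonal. A triangle is balanced if the product of its signs is $+1$, and unbalanced otherwise. The query $f(G)=(T^b,T^u)$ counts the two kinds. We call $G$ a *matching* if all its degrees are at most $1$.

### B. Differential Privacy for Signed Graphs

Graphs $G,\tilde G$ are *neighbors* if they differ by one insertion, deletion or sign flip of an edge. A tilde marks quantities belonging to $\tilde G$. A mechanism $\mathcal A$ satisfies $(\epsilon,\delta)$-signed edge centralized differential privacy (CDP) if

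$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(\tilde G)\in O]+\delta \tag{1}$$

for all ordered pairs of neighbors and all measurable sets $O$. Signed edge local differential privacy (LDP) imposes the same inequality on the messages of each node, for adjacency vectors of that node that differ in one entry.

The inequality is trivial for $\delta\ge1$. Throughout, $\epsilon>0$, $0<\delta<1$, and

$$\beta=\frac{\epsilon}{8+4\ln(2/\delta)}.$$

### C. Differential Privacy Mechanisms

For $\mu\in\mathbb R^2$ and $s>0$, adding independent $Lap(2s/\epsilon)$ noise to each coordinate of $\mu$ gives the probability density

$$h_{\mu,s}(z)=\Big(\frac{\epsilon}{4s}\Big)^2\exp\Big(-\frac{\epsilon\|z-\mu\|_1}{2s}\Big).$$

For a positive function $B$ on graphs, let $\mathcal A_B(G)$ be a sample from $h_{f(G),B(G)}$. Following [2], $B$ is a *$\beta$-smooth upper bound* if all neighbors satisfy $\|f(G)-f(\tilde G)\|_1\le B(\tilde G)$ and $B(G)\le e^\beta B(\tilde G)$.

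To define the bound used in [1], put

$$w_{ij}=\sum_k|a_{ik}a_{jk}|,\qquad \sigma_{ij}=\sum_k a_{ik}a_{jk},\qquad P=\max_{i\ne j}w_{ij},\qquad Q=\max_{i\ne j}|\sigma_{ij}|.$$

In the notation of [1], $W^1=P$ and $W^2=2Q$. Note that $Q\le P$, and that $P=0$ exactly for matchings. Set

$$U(G,t)=\max(P+t,\;2Q+4t),\qquad S(G)=\max_{t=0,1,2,\dots}e^{-\beta t}\,U(G,t). \tag{2}$$

This is the value returned by [1, Algorithm 4], and $\mathcal A_S$ is the mechanism under study. The formula in [1, Theorem 3] stops at $t=2n-3$. Section V-B discusses that discrepancy.

## III. The Centralized Proof

### A. Local Sensitivity

The sum and the difference of the two counts are easier to handle than the counts themselves.

**Lemma 1.** *Neighbors satisfy $\|f(G)-f(\tilde G)\|_1\le U(\tilde G,0)$.*

*Proof.* We have

$$T^b+T^u=\sum_{i<j<k}|a_{ij}a_{jk}a_{ki}|,\qquad T^b-T^u=\sum_{i<j<k}a_{ij}a_{jk}a_{ki}.$$

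The coefficient of $|a_{ij}|$ in the first sum is $w_{ij}$, and that of $a_{ij}$ in the second is $\sigma_{ij}$. Neither involves $a_{ij}$. So editing $a_{ij}$ changes the sums by at most $\tilde P$ and $2\tilde Q$, respectively. Now use $|x|+|y|=\max(|x+y|,|x-y|)$. □

### B. Smooth Upper Bound

The first inequality below follows the index shift used in [1], [2]. The second is needed only for large $\epsilon$, since the first implies it when $\beta\le\ln2$.

**Lemma 2.** *Neighbors satisfy $S(G)\le e^\beta S(\tilde G)$ and $S(G)\le2\max(1,S(\tilde G))$.*

*Proof.* An edit changes at most one summand of each $w_{ij}$ and each $\sigma_{ij}$. Hence $P\le\tilde P+1$ and $Q\le\tilde Q+2$, so $U(G,t)\le U(\tilde G,t+1)$. Multiplying by $e^{-\beta t}$ and maximizing gives the first inequality.

For the second, it suffices to show $U(G,t)\le2\max(1,U(\tilde G,t))$. For $t\ge1$, we have $U(G,t)\le U(\tilde G,t)+4\le2U(\tilde G,t)$. For $t=0$, a sign flip gives $U(G,0)\le2P=2\tilde P$. Any other edit raises the nonnegative integers $\tilde P,\tilde Q$ by at most $1$, so $P\le\max(1,2\tilde P)$ and $Q\le\max(1,2\tilde Q)$, which gives the claim. □

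### C. Noise Calibration

The next lemma replaces the calibration theorem.

**Lemma 3** (Three Densities)**.** *Let $s,\tilde s>0$. If $\|\mu-\tilde\mu\|_1\le\tilde s$, $|\ln(s/\tilde s)|\le\beta$ and $s\le2\tilde s$, then at every point of $\mathbb R^2$,*

$$h_{\mu,s}\le e^\epsilon\,h_{\tilde\mu,\tilde s}+\delta\,h_{\mu,4s}. \tag{3}$$

*Proof.* Fix $z$, and put $x=\epsilon\|z-\mu\|_1/(2s)$ and $\rho=s/\tilde s$. Since $h_{\mu,s}(z)/h_{\mu,4s}(z)=16e^{-3x/4}$, the last term of (3) suffices unless

$$\tfrac32x<2\ln(16/\delta)<6+2\ln(2/\delta)=2+\frac{\epsilon}{2\beta}.$$

Assume this holds. Write $\rho-1=\kappa\ln\rho$, with $\kappa=1$ if $\rho=1$. Convexity of the exponential and $\rho\le2$ give $0<\kappa\le1/\ln2<3/2$. As $\epsilon/(2\beta)>2$, it follows that $|\kappa x-2|\le\epsilon/(2\beta)$. By the triangle inequality, $\epsilon\|z-\tilde\mu\|_1/(2\tilde s)\le\rho x+\epsilon/2$. Therefore

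$$\ln\frac{h_{\mu,s}(z)}{h_{\tilde\mu,\tilde s}(z)}\le\frac\epsilon2+(\rho-1)x-2\ln\rho=\frac\epsilon2+(\kappa x-2)\ln\rho\le\epsilon.\qquad\square$$

**Privacy Guarantee.** Since $h_{\mu,4s}$ has total mass $1$, integrating (3) over $O$ gives an inequality of the form (1).

**Theorem 1.** *Let $\epsilon>0$ and $0<\delta<1$.*

*(a) The mechanism $\mathcal A_S$ satisfies (1) for every ordered pair of neighbors, except possibly when $\beta>\ln4$, $\tilde G$ is a matching and $G$ is not. In particular, it is $(\epsilon,\delta)$-CDP if $\beta\le\ln4$, which includes all $\epsilon\le14$.*

*(b) The mechanism $\mathcal A_{\max(1,S)}$ is $(\epsilon,\delta)$-CDP for every $\epsilon$.*

*(c) For any $\beta$-smooth upper bound $B$, the mechanism $\mathcal A_B$ is $(\epsilon,\delta)$-CDP if $\beta\le\ln2$, which includes all $\epsilon\le7$.*

*Proof.* Apply Lemma 3 with $\mu=f(G)$ and $\tilde\mu=f(\tilde G)$. Its first two hypotheses hold for any $\beta$-smooth upper bound. By Lemmas 1 and 2, both $S$ and $\max(1,S)$ are such bounds. It remains to check $s\le2\tilde s$.

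In (c) this follows from $e^\beta\le2$, and in (b) from Lemma 2. In (a), Lemma 2 gives it whenever $S(\tilde G)\ge1$. Since $S(\tilde G)\ge\max(\tilde P,4e^{-\beta})$, this leaves only the case that $\beta>\ln4$ and $\tilde G$ is a matching. If $G$ is also a matching, then $s=\tilde s$. □

This completes the proof of the centralized guarantee. The repair in (b) changes the mechanism only when the input is a matching and $\beta>\ln4$.

## IV. The Proof in the Local Model

**The Two-Phase Protocol.** We recall [1, Algorithm 5], which has budgets $\epsilon_1,\epsilon_2>0$. Whenever we discuss it, $\beta$ and $h_{\mu,s}$ are defined with $\epsilon_2$ in place of $\epsilon$. Put $q=1/(e^{\epsilon_1}+2)$.

In the first phase, node $i$ reports $\hat a_{ij}$ independently for each $j<i$. The report is the true value with probability $qe^{\epsilon_1}$, and each other value with probability $q$.

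In the second phase, let $d$ be the number of nonzero entries $a_{ij}$ with $j<i$. Let $T_i^b$ and $T_i^u$ count the pairs $k<j<i$ for which $a_{ij}a_{ik}\hat a_{jk}$ equals $+1$ and $-1$, respectively. Node $i$ sends a sample from $h_{g,S_i(d)}$, where

$$g=\Big(T_i^b-q\tbinom d2,\;T_i^u-q\tbinom d2\Big),\qquad S_i(d)=\max_{d\le c\le i-1}e^{-\beta(c-d)}u(c),\qquad u(c)=\max(c,2c-2).$$

Node $1$ sends nothing that depends on its data, so we take $i\ge2$. Then $S_i>0$.

**Privacy Guarantee.** Pointwise inequalities can be multiplied, so no composition theorem is needed.

**Theorem 2.** *The protocol satisfies the $(\epsilon_1+\epsilon_2,\delta)$-LDP inequality for every ordered pair of neighboring vectors, except possibly when $\beta>\ln2$ and $(d,\tilde d)=(1,0)$. In particular, it is $(\epsilon_1+\epsilon_2,\delta)$-LDP if $\beta\le\ln2$, which includes all $\epsilon_2\le7$. With $\max(1,S_i)$ in place of $S_i$, it is $(\epsilon_1+\epsilon_2,\delta)$-LDP for all budgets.*

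*Proof.* Fix the reports $\hat a_{jk}$ for $k<j<i$, which do not depend on the vector of node $i$. Only edits of entries $a_{ij}$ with $j<i$ matter. The sum and difference of the coordinates of $g$ are

$$\sum_{k<j<i}|a_{ij}a_{ik}|\,(|\hat a_{jk}|-2q)\qquad\text{and}\qquad\sum_{k<j<i}a_{ij}a_{ik}\,\hat a_{jk}.$$

The weights $|\hat a_{jk}|-2q$ and $\hat a_{jk}$ lie in $[-1,1]$. An insertion or deletion changes each expression by at most $\tilde d$. A flip changes only the second, by at most $2(\tilde d-1)$. As in Lemma 1, $\|g-\tilde g\|_1\le u(\tilde d)\le S_i(\tilde d)$.

Since $u$ is increasing, $S_i(d)=\max_{0\le c\le i-1}e^{-\beta|c-d|}u(c)$. Hence the ratio $S_i(d)/S_i(\tilde d)$ lies in $[e^{-\beta},e^\beta]$, and it is at most $2$ if $\beta\le\ln2$. If $\beta>\ln2$, then $u(c+1)\le2u(c)$ for $c\ge1$ gives

$$S_i(0)=e^{-\beta},\qquad S_i(d)=u(d)\quad(d\ge1). \tag{4}$$

So the ratio is at most $2$ unless $(d,\tilde d)=(1,0)$. Taking the maximum with $1$ removes this exception and preserves the other bounds.

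Thus Lemma 3 applies, with $s=S_i(d)$ and $\tilde s=S_i(\tilde d)$ or their repaired values. The laws $\pi,\tilde\pi$ of the first message satisfy $\pi\le e^{\epsilon_1}\tilde\pi$, so the joint density of the two messages obeys

$$\pi(y)\,h_{g,s}(z)\le e^{\epsilon_1+\epsilon_2}\,\tilde\pi(y)\,h_{\tilde g,\tilde s}(z)+\delta\,\pi(y)\,h_{g,4s}(z).$$

Sum and integrate over any event. □

## V. Range of Validity and Comparison

Nothing in this section is needed for Theorems 1 and 2.

### A. The Exceptional Pairs

For $\rho>1$ and $\eta>0$, define

$$D(\rho,\eta)=e^{-r}\Big(1-\frac1\rho\Big)\Big(1+\frac1\rho+r\Big),\qquad\text{where } r=\frac{\eta+2\ln\rho}{\rho-1}.$$

**Lemma 4.** *The maximum of $\int_O(h_{0,\rho s}-e^\eta h_{0,s})$ over measurable sets $O$ is $D(\rho,\eta)$.*

*Proof.* Put $x=\epsilon\|z\|_1/(2\rho s)$. The ratio of the two densities is $\rho^{-2}e^{(\rho-1)x}$, so the best set is $\{x>r\}$. Under the first density, $x$ is a sum of two independent standard exponentials. Under the second, $\rho x$ is. The maximum is therefore $(1+r)e^{-r}-e^\eta(1+\rho r)e^{-\rho r}$. Substitute $e^{\eta-\rho r}=\rho^{-2}e^{-r}$. □

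**Theorem 3.** *(a) For $\beta>\ln4$, the mechanism $\mathcal A_S$ is $(\epsilon,\delta)$-CDP if and only if $\delta\ge D(e^\beta/2,\epsilon)$.*

*(b) For $\beta>\ln2$, the unmodified local protocol is $(\epsilon_1+\epsilon_2,\delta)$-LDP if and only if*

$$\delta\ge q\big[e^{\epsilon_1}D(e^\beta,\epsilon_2)+D(e^\beta,\epsilon_1+\epsilon_2)+D(e^\beta,2\epsilon_1+\epsilon_2)\big].$$

*Proof.* (a) By Theorem 1, only the pairs in which $\tilde G$ is a matching and $G$ is not remain. Such pairs exist because $n\ge3$. In each of them, $G$ is a matching together with one path of two or three edges. Thus $f(G)=f(\tilde G)=0$, $U(G,t)=2+4t$ and $U(\tilde G,t)=4t$. As $e^\beta>4$, we get $S(G)=2$ and $S(\tilde G)=4e^{-\beta}$. Apply Lemma 4 with $\rho=e^\beta/2$.

(b) By Theorem 2, only $(d,\tilde d)=(1,0)$ remains. Then $g=\tilde g=0$, and the ratio of the scales is $e^\beta$ by (4). The three possible reports of the edited entry have probabilities $(qe^{\epsilon_1},q)$, $(q,q)$ and $(q,qe^{\epsilon_1})$ under the two inputs. All other reports have the same law under both. Apply Lemma 4 to each of the three cases and add. □

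Fix $\delta$ and let $\epsilon\to\infty$. Then $\rho$ grows exponentially in $\epsilon$, so $r\to0$ and $D\to1$. Hence [1, Theorem 4] fails for every $\delta<1$ once $\epsilon$ is large enough. The same holds for [1, Theorem 6] as $\epsilon_2\to\infty$ with $\epsilon_1$ fixed. The calibration theorem, as quoted in [1, Theorem 1], therefore also needs an upper limit on $\epsilon$. For example, with $\delta=10^{-6}$, Theorem 1(a) covers all $\epsilon\le91$, whereas $D\approx0.42$ at $\epsilon=400$.

### B. The Range of $t$

For $c\ge0$, the function $e^{-\beta t}(c+t)$ decreases for $t\ge1/\beta$. So stopping the maximum in (2) at $N=2n-3$, as printed in [1, Theorem 3], does not change $S$ when $\beta N\ge1$.

For smaller $\beta$, the truncation can destroy privacy. Let $\tilde G$ consist of one edge and $G$ of a path with two edges, with all other nodes isolated. Both have $f=0$. As $\epsilon\to0$, their truncated bounds tend to $4N$ and $4N+2$. The two outputs, multiplied by $\epsilon$, then converge in total variation to two different Laplace laws. If $\delta$ is below the total variation distance between these laws, (1) fails for all small enough $\epsilon$. The untruncated value computed by [1, Algorithm 4] is thus the appropriate definition.

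### C. Comparison with Earlier Proofs

Lemma 1 replaces the case formula for local sensitivity by one identity. Lemma 2 retains the earlier smoothing argument and adds the factor-two bound needed for large budgets.

The main saving is Lemma 3. It replaces admissibility, the separate shifting and rescaling estimates, the tail bound, and the argument that combines them. Its proof evaluates no integral, and the subsequent integration uses only that a density has mass $1$. The third density can be viewed as a pointwise form of the Chernoff bound.

The shortest earlier Laplace analysis that we know is that of Bun and Steinke [3, Theorem 34]. It is one-dimensional, assumes $\delta<e^{-2}$, and splits an integral at a tail threshold. Using it here would also require dividing the budget between the coordinates, invoking composition, and checking its parameter inequality. Lemma 3 treats both coordinates together, for all $0<\delta<1$, with the constants of [1].

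## VI. Related Work

**Smooth Sensitivity under Centralized DP.** Smooth upper bounds, their construction by shifting an index, and their use for unsigned triangle counts are due to Nissim, Raskhodnikova and Smith [2]. The closest precursor of Lemma 3 is the analysis of Bun and Steinke [3]. The idea of handling shift and scale in a single density comparison is already present there. Cumings-Menon [4] sharpened the permitted value of $\beta$ for multivariate Laplace noise. Hladík and Tětek [5] and Yamamoto and Shibuya [6] also treat shift and scale jointly, for other noise distributions that give pure differential privacy.

**Graph Analysis under LDP.** Two-round private triangle counting was developed by Imola, Murakami and Chaudhuri [7]. The signed protocol, and the mechanisms and bounds $S$ and $S_i$ analyzed here, are those of Li, Li and Jin [1].

**Signed Graph Analysis.** The formulas for $T^b\pm T^u$ in Lemma 1 are the standard trace identities behind the triangle index of balance; see Aref and Wilson [8].

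## VII. Conclusion

One inequality among three Laplace densities yields both privacy guarantees of [1], with their original constants, for $\beta\le\ln4$ in the centralized model and $\beta\le\ln2$ in the local model. Beyond these ranges, each guarantee is decided by one type of neighboring pair, which we computed exactly. Raising the smooth bounds to at least $1$ makes both guarantees valid for all budgets.
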